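# The Price of Affine Disturbance Feedback for Linear Parameter-Varying Systems with Inexact Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadbeat Robust Model Predictive Control, like many robust schemes, plans with inputs that are affine in past disturbances. This paper determines what this restriction can cost for linear parameter-varying (LPV) systems with symmetric convex constraint and disturbance sets. The benchmark is the best nonlinear policy that measures the current parameter and has a forecast of relative error $\delta$. The affine policy has the same forecast and knows $L\ge1$ parameter values exactly, starting with the current one. Over $N\ge L$ steps, for $\delta\le1$ and any fixed state dimension $n\ge13$, the worst-case loss in tolerable disturbance size is of order
$$\min\bigl\{e^{\Theta(\delta N)},\ \sqrt{N/L}\bigr\}.$$
The upper bound holds in every dimension. For $L=1$, unrestricted forecast error, and large $n$ and $N$, the loss is $\sqrt{nN}$ up to absolute constants. On an infinite horizon, against nonlinear policies with deadbeat horizon $M\ge L$, it is of order $\sqrt{M/L}$ for fixed $n\ge13$.

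**Index Terms:** Model Predictive Control, linear parameter-varying systems, robust control, affine disturbance feedback, preview

## I. Introduction

Robust Model Predictive Control (MPC) has to plan over feedback policies. A standard way to make this tractable is to take the inputs affine in past disturbances [3]–[5]. Deadbeat Robust MPC (DRMPC) also cancels each disturbance within a fixed number of predicted steps, which avoids the computation of a robust invariant set [2]. Schildbach and Abbas [1] extend DRMPC to LPV systems whose parameter is measured at the current step and forecast within a tube. They lump the forecast error into the additive disturbance, and observe little loss against a tube-based scheme in an example.

This raises the question of how conservative such a design can be, and whether a better forecast or better scheduled gains would help. Earlier results do not decide it. Affine policies are optimal for a class of scalar systems [6], but not in general [9]. Approximation factors are known for two-stage problems [7] and some multistage problems [8], with known coefficient matrices. Nonlinear feedback can be necessary for stabilization if the parameter is not measured [10], [11]. If it is measured, linear dynamic gain scheduling suffices for stabilization [12], which suggests that little is lost by linearity.

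For constraint satisfaction, this turns out to be false. The loss is measured by the factor by which the disturbance set must shrink before an affine policy is feasible. All constraint and disturbance sets are symmetric and convex, and the nonlinear benchmark knows no future parameter value exactly. The contributions are:

1. **A law for the loss** (Theorem 12). For fixed $n\ge13$ and $\delta\le1$, the worst case has order $\min\{e^{\Theta(\delta N)},\sqrt{N/L}\}$. It stays bounded if and only if $\min\{\delta N,N/L\}$ does. The first upper bound is achieved by lumping the forecast error. The lower bound allows gains that depend arbitrarily on all known parameter values.
2. **The dependence on the dimension** (Theorem 13). With equal information and unrestricted forecast error, the worst case is $\Theta(\sqrt{nN})$ for $n\ge13$ and $N>1024$.
3. **Deadbeat policies on an infinite horizon** (Theorem 14). Against nonlinear policies with deadbeat horizon $M$, the worst case has order $\sqrt{M/L}$ for fixed $n\ge13$.
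4. **Other policy classes** (Corollary 15). The lower bound in 1 also holds for separable nonlinear policies, and for polynomial policies up to a factor equal to their degree.

Several tools are borrowed. Lemma 6 is a time-varying relative of the gain comparison of Boyd and Doyle [13], and uses the cascade factorization of lossless systems [14]. Lemma 7 mixes weighted least-squares solutions, as is done in oblivious routing [15], [16]. Theorem 9 builds on the classical Rademacher projection. The Cantor arrangement in Lemma 10 resembles a construction of Whitney [18].

## II. Background

### A. Terminology and Notation

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $v[i]$ is a component of the vector $v$. A set $\mathbb S$ is *symmetric* if $\mathbb S=-\mathbb S$. Expectations are written $\mathbb E$, and all random variables take finitely many values.

For a block matrix $H=(H_{kj})$, the matrix of block norms is $\hat H\triangleq(\|H_{kj}\|)$. Two constants are used throughout:
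$$\kappa(n,\ell)\triangleq\min\bigl\{3^n,\ 1+\sqrt n\,\lceil\log_2(\ell+1)\rceil\bigr\},\qquad C(n,\ell)\triangleq3\sqrt n\,\kappa(n,\ell)^2 .$$
Thus $C(n,\ell)$ is bounded in terms of $n$ alone, and also by a polynomial in $n$ and $\log\ell$.

### B. Control System

Consider
$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+w_k,\qquad x_0=0,\qquad 0\le k<N,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $A,B$ affine in $\theta$. The horizon $N$ may be infinite. The constraints are
$$z_k\triangleq(x_k,u_k)\in\mathcal Z\triangleq\mathbb X\times\mathbb U\qquad\forall\,k\le N.\tag{2}$$

**Assumption 1 (constraint and disturbance sets).** The sets $\mathbb X$, $\mathbb U$ and the disturbance set $\mathbb W$ are compact, convex and symmetric. The sets $\mathbb X$ and $\mathbb U$ have nonempty interior.

The norm with unit ball $\mathcal Z$ is denoted $\|\cdot\|_{\mathcal Z}$.

**Assumption 2 (parameter forecast).** A nominal sequence $\bar\theta_k$ and a polytope $\Theta_\Delta\ni0$ are known. The true parameter is $\theta_k=\bar\theta_k+\Delta\theta_k$, where $\Delta\theta_k\in\Theta_\Delta$ is arbitrary.

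**Definition 3 (policies).** A *policy with preview $L$* chooses $u_k$ as a function of $w_0,\dots,w_{k-1}$ and $\theta_0,\dots,\theta_{k+L-1}$.

(a) It is *affine* if $u_k=\bar u_k+\sum_{j<k}K_{k,j}w_j$, where $\bar u_k$ and $K_{k,j}$ are arbitrary functions of $\theta_0,\dots,\theta_{k+L-1}$.

(b) It has *deadbeat horizon $M$* if, for each parameter sequence, $z_k$ depends on the disturbances only through $w_{k-M},\dots,w_{k-1}$.

(c) It is *admissible for $\rho\mathbb W$* if (2) holds for all parameter sequences and all disturbances in $\rho\mathbb W$.

Preview 1 corresponds to the LPV Case of [1], since past disturbances can be recovered from the measured states and parameters. The policies planned in [1] are affine in the sense of (a), because the lumped disturbances are affine in $w$ for each parameter sequence. If $N$ is finite, every policy has deadbeat horizon $N$.

Replacing the closed-loop map $z(w)$ by $\frac12(z(w)-z(-w))$ preserves admissibility, preview and deadbeat horizon. A given admissible policy may therefore be assumed *odd*. Gains need only be specified on the span of $\mathbb W$.

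### C. Conversion to Additive Uncertainty

Let $\bar A_k\triangleq A(\bar\theta_k)$ and $\bar B_k\triangleq B(\bar\theta_k)$. Then (1) reads
$$x_{k+1}=\bar A_kx_k+\bar B_ku_k+w_k+d_k,\qquad d_k\triangleq(A(\theta_k)-\bar A_k)x_k+(B(\theta_k)-\bar B_k)u_k .$$
Let $\mathbb D$ be the set of values of $d_k$ for $\Delta\theta_k\in\Theta_\Delta$ and $z_k\in\mathcal Z$. For finite $N$, let $\mathcal X_k$ be the *nominal feasible set*. It consists of the states at step $k$ from which (2) can be met up to step $N$ when $w=d=0$. This set is compact, convex and symmetric.

**Definition 4 (forecast error).** The *forecast error* is at most $\delta$ if $\mathbb D\subseteq\delta\mathcal X_k$ for $1\le k\le N$. The value $\delta=\infty$ means that no condition is imposed.

**Definition 5 (price of affine feedback).** $\Gamma_n(N,L,\delta)$ is the infimum of all $\gamma$ with the following property. Take any system with at most $n$ states, any number of inputs, horizon $N$, and forecast error at most $\delta$. If some policy with preview 1 is admissible for $\mathbb W$, then some affine policy with preview $L$ is admissible for $\mathbb W/\gamma$.

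The *trivial system* $A=B=0$, $\mathbb W=\mathbb X$ shows that $\Gamma_n\ge1$.

## III. Affine Feedback for a Known Parameter Sequence

This section provides two auxiliary results for time-varying systems.

**Lemma 6 (block norms).** Consider a system with $n$ states, zero initial state, and steps
$$\begin{bmatrix}s_{k+1}\\ \zeta_k\end{bmatrix}=\begin{bmatrix}a_k&b_k\\c_k&f_k\end{bmatrix}\begin{bmatrix}s_k\\ e_k\end{bmatrix},\qquad k=0,\dots,\ell,$$
where each step matrix has norm at most 1. Its input-output matrix $H:e\mapsto\zeta$ satisfies $\|\hat H\|\le\kappa(n,\ell)$.

***Proof:*** Summing $|s_{k+1}|^2+|\zeta_k|^2\le|s_k|^2+|e_k|^2$ gives $\|H\|\le1$.

Repeated halving of the time interval splits the strictly lower part of $H$ into $\lceil\log_2(\ell+1)\rceil$ layers. Each layer consists of submatrices with disjoint rows and columns. Each submatrix factors through the state, so it has rank at most $n$ and Frobenius norm at most $\sqrt n$. The corresponding submatrix of $\hat H$ thus has norm at most $\sqrt n$. Adding the diagonal gives the logarithmic bound.

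For the other bound, first let $n=1$ and $\beta_k\triangleq(1-a_k^2)^{1/2}$. Then $\|b_k\|,\|c_k\|\le\beta_k$. The strictly lower part of $\hat H$ is therefore bounded entrywise by that of the system with orthogonal step matrices
$$\begin{bmatrix}|a_k|&\beta_k\\ \beta_k&-|a_k|\end{bmatrix}.$$
Both the input-output matrix of this system and its diagonal have norm at most 1. Its strictly lower part has norm at most 2, so $\|\hat H\|\le3$.

For $n>1$, successive QR factorizations give orthogonal state coordinates in which every $a_k$ is upper triangular. Write $s=(s',s'')$ with $s''$ scalar. Then $s''_{k+1}=p_k^\top(s''_k,e_k)$ with $|p_k|\le1$. Put $e'_k\triangleq(I-p_kp_k^\top)^{1/2}(s''_k,e_k)$. It follows that
$$|s''_{k+1}|^2+|e'_k|^2=|s''_k|^2+|e_k|^2,\qquad |s'_{k+1}|^2+|\zeta_k|^2\le|s'_k|^2+|e'_k|^2 .$$
By the second relation, $(s'_{k+1},\zeta_k)$ is the image of $(s'_k,e'_k)$ under a matrix of norm at most 1. Hence $H=H_2H_1$, where the factors satisfy the hypothesis with $n-1$ states and one state. Since $\hat H\le\hat H_2\hat H_1$ entrywise, induction gives $\|\hat H\|\le3^n$. ∎

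**Lemma 7 (known matrices).** Let $x_{k+1}=A_kx_k+B_ku_k+w_k$ for $0\le k<\ell$, with $x_0=0$ and known matrices. Let $\mathcal Z_0,\dots,\mathcal Z_\ell$ be compact, convex and symmetric. If a causal policy achieves $z_k\in\mathcal Z_k$ for all $k$ and all $w\in\mathbb W^\ell$, then a linear causal policy achieves $z_k\in C(n,\ell)\mathcal Z_k$.

***Proof:*** Take the given policy odd. It suffices to treat polytopes
$$\mathcal Z_k=\{z:\ |c^\top z|\le1\ \ \forall c\in\mathcal F_k\}$$
with finite spanning sets $\mathcal F_k$, and to obtain the factor up to an arbitrarily small error. The general case follows by outer approximation and a convergent subsequence, since the gains stay bounded on the span of $\mathbb W$.

For a linear policy, let $h_k(c)\triangleq\max_{w\in\mathbb W^\ell}|c^\top z_k(w)|$. This is nonnegative and convex in the gains. By the minimax theorem, it suffices to find, for any positive weights $\mu_{k,c}$ with sum 1, a linear policy with
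$$\sum_{k,c}\mu_{k,c}h_k(c)\le C(n,\ell).\tag{3}$$

Define $Q_k\triangleq\sum_c\mu_{k,c}cc^\top\succ0$, $\ g_k\triangleq(\sum_c\mu_{k,c})^{1/2}$ and $\zeta_k\triangleq Q_k^{1/2}z_k$. Note that $|g|=1$. Start the Riccati recursion from $P_{\ell+1}=0$, with $A_\ell=0$ and $B_\ell=0$. It yields $P_k\succ0$, gains $K_k$, and invertible matrices $S_k$ such that
$$x^\top P_kx+|S_k(u-K_kx)|^2=|Q_k^{1/2}(x,u)|^2+|P_{k+1}^{1/2}(A_kx+B_ku)|^2.\tag{4}$$

Set $e_k\triangleq S_k(u_k-K_kx_k)$. Every trajectory satisfies $\zeta=He+Gw$, where $G$ is the response under $u_k=K_kx_k$. By (4), $H^\top H=I$, and $H$ satisfies Lemma 6 with state $P_k^{1/2}x_k$.

Equation (4) also shows that, without disturbances from step $k$ on, the map
$$(P_k^{1/2}x_k,e_k,\dots,e_\ell)\mapsto(\zeta_k,\dots,\zeta_\ell)$$
is an isometry. The responses to $x_k$ and to $e_k$ are thus orthogonal. Consequently, $(H^\top Gw)_k$ does not depend on $w_0,\dots,w_{k-1}$.

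Let $\zeta'(w)$ and $e'(w)$ belong to the given policy, so that $|\zeta'_k(w)|\le g_k$. Let $w^{[k]}$ be $w$ with all entries before step $k$ set to zero. Causality and oddness give $e'_k(w^{[k]})=0$. Apply the identity $e'=H^\top\zeta'-H^\top Gw$ to $w$ and to $w^{[k]}$, and subtract:
$$e'_k(w)=\bigl(H^\top[\zeta'(w)-\zeta'(w^{[k]})]\bigr)_k .$$
Hence $|e'_k(w)|\le2(\hat H^\top g)_k$. Since $Gw=\zeta'-He'$,
$$|(Gw)_k|\le b_k,\qquad b\triangleq g+2\hat H\hat H^\top g,\qquad |b|\le3\kappa(n,\ell)^2 .$$

Now use the linear policy $u_k=K_kx_k$, and write $z_k=T_kx_k$. Then $x_k^\top T_k^\top Q_kT_kx_k\le b_k^2$, so
$$h_k(c)^2\le b_k^2\,c^\top T_k(T_k^\top Q_kT_k)^{-1}T_k^\top c .$$
Taking traces gives $\sum_c\mu_{k,c}h_k(c)^2\le nb_k^2$. By the Cauchy–Schwarz inequality, the left side of (3) is at most $\sqrt n\sum_kg_kb_k\le C(n,\ell)$. ∎

## IV. Affine Feedback for LPV Systems

### A. Lumping the Forecast Error

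**Theorem 8 (accurate forecast).** Let $N$ be finite and the forecast error at most $\delta$. If some policy, with any preview, is admissible for $\mathbb W$, then an affine policy with preview 1 is admissible for $\mathbb W/\gamma$, where $\gamma=C(n,N)(1+n\delta)^N$.

***Proof:*** Apply Lemma 7 along $\theta=\bar\theta$. This gives a linear response of the nominal system with $\|\bar z_k(w)\|_{\mathcal Z}\le C(n,N)$ for disturbances in $\mathbb W$.

For each $k$, choose points of $\mathcal X_k$ that form a basis of its span and have maximal absolute determinant. By Cramer's rule, every point of $\mathcal X_k$ has coordinates in $[-1,1]$. Attach a feasible nominal trajectory to each basis point and extend linearly. This assigns to each $x\in\mathcal X_k$ a nominal trajectory $\Psi_kx$ that starts from $x$ at step $k$ and stays in $n\mathcal Z$.

Apply the sum of the inputs of $\bar z(w)$ and of the trajectories $\Psi_{j+1}d_j$, $j<k$. Each $d_j$ is known at step $j+1$ and, by induction, linear in $w$. Moreover, $d_j\in\delta\|z_j\|_{\mathcal Z}\,\mathcal X_{j+1}$. By superposition,
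$$\|z_k\|_{\mathcal Z}\le C(n,N)+n\delta\sum_{j<k}\|z_j\|_{\mathcal Z}.$$
Thus $\|z_k\|_{\mathcal Z}\le C(n,N)(1+n\delta)^k$. Scaling the disturbances gives the claim. ∎

As in [1], the gains acting on $w_j$ and $d_j$ depend only on the nominal forecast and can be computed offline.

### B. Averaging a Nonlinear Policy

The next bound does not depend on the forecast error.

**Theorem 9 (arbitrary forecast).** Let either $M=N<\infty$, or $M<N=\infty$. Suppose that a policy with preview 1 and deadbeat horizon $M$ is admissible for $\mathbb W$. For $1\le L\le M$, there is an affine policy with preview $L$ and deadbeat horizon $M+L-1$ that is admissible for $\mathbb W/\gamma$, where
$$\gamma=4n\,C(n,L)\sqrt{M/L}.$$
For $L=1$, one may take $\gamma=\sqrt{nM}$.

***Proof:*** Let $z_k(\cdot)$ be the closed-loop map of the given policy, taken odd. Its dependence on $\theta_0,\dots,\theta_k$ is suppressed. It suffices to construct a linear policy that keeps all responses to $\mathbb W$ in $\gamma\mathcal Z$.

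*The case $L=1$.* By the Kiefer–Wolfowitz theorem [17], there is a finitely supported distribution on $\mathbb W$ whose second moment matrix $\Sigma$ is invertible on the span of $\mathbb W$, with $w^\top\Sigma^{-1}w\le n$ for all $w\in\mathbb W$. A random sign makes this distribution symmetric. Let $\xi_0,\xi_1,\dots$ be independent samples, and define
$$\varphi_j\triangleq w_j^\top\Sigma^{-1}\xi_j,\qquad \tilde z_k(w)\triangleq\sum_{j<k}\mathbb E[\varphi_jz_k(\xi)].$$
Independence gives $\mathbb E[\varphi_kz_k(\xi)]=0$, and $\mathbb E[\varphi_j\xi_k]=0$ for $j\ne k$. Also $\mathbb E[\varphi_k\xi_k]=w_k$. So $\tilde z$ satisfies (1), and it is linear and causal.

Terms with $j<k-M$ vanish. The remaining $\varphi_j$ are orthogonal, whence
$$\|\tilde z_k\|_{\mathcal Z}\le\mathbb E\Bigl|\sum_{k-M\le j<k}\varphi_j\Bigr|\le\sqrt{nM}.$$

*General $L$.* Put $C\triangleq C(n,L)$ and $k_b\triangleq\min\{bL,N\}$. Block $b$ consists of the steps $k_b\le k<k_{b+1}$, and its parameter values are known at step $k_b$. Independent symmetric random disturbance blocks $\xi^0,\xi^1,\dots$ are constructed recursively. The distribution of $\xi^b$ depends only on parameter values before step $k_{b+1}$.

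Given the earlier distributions and a disturbance block $w^b$, consider the averaged trajectory
$$\mathbb E\,z_k(\xi^0,\dots,\xi^{b-1},w^b),\qquad k_b\le k<k_{b+1},$$
and its end state $f(w^b)\triangleq\mathbb E\,x_{k_{b+1}}(\xi^0,\dots,\xi^{b-1},w^b)$. By oddness and symmetry, this trajectory starts at zero and $f$ is odd. The trajectory is causal, obeys (1) with disturbance $w^b$, and stays in $\mathcal Z$.

Let $\mathcal E$ be the closed convex hull of the values of $f$. Apply Lemma 7 to the block, with final set $\mathcal E\times\{0\}$. This gives a linear causal response $G^b_k(w^b)\in C\mathcal Z$ with end state in $C\mathcal E$.

Let $r\le n$ be the dimension of $\mathcal E$. Choose blocks $\omega^1,\dots,\omega^r$ such that the absolute determinant of $f(\omega^1),\dots,f(\omega^r)$, in the span of $\mathcal E$, is at least half its supremum. By Cramer's rule, the end state of $G^b$ equals
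$$\sum_{i=1}^r\alpha_i(w^b)f(\omega^i),\qquad |\alpha_i(w^b)|\le2C,\tag{5}$$
with linear $\alpha_i$. Draw an index $i$ and a sign $\epsilon$ uniformly, independently of the other blocks, and set
$$\xi^b\triangleq\epsilon\,\omega^i,\qquad\varphi_b\triangleq\epsilon\,r\,\alpha_i(w^b).$$
If $r=0$, set both to zero. Then $\mathbb E\varphi_b=0$ and $\mathbb E\varphi_b^2\le4n^2C^2$. Moreover, $\mathbb E[\varphi_bx_{k_{b+1}}(\xi)]$ equals (5).

For $k\ge k_{b+1}$, continue the response to $w^b$ by $\mathbb E[\varphi_bz_k(\xi)]$. This satisfies the undisturbed dynamics, because later blocks are centered and independent of $\varphi_b$. At a step $k$ in block $b^\star$, the total response is
$$\tilde z_k(w)=G_k^{b^\star}(w^{b^\star})+\sum_{b<b^\star}\mathbb E[\varphi_bz_k(\xi)].$$
At $k=N$, only the sum over all blocks is present. Every term uses only information available with preview $L$.

Terms with $k_{b+1}\le k-M$ vanish, which gives the deadbeat horizon $M+L-1$. At most $\lceil M/L\rceil$ terms of the sum remain. By orthogonality,
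$$\|\tilde z_k\|_{\mathcal Z}\le C+2nC\sqrt{\lceil M/L\rceil}\le4nC\sqrt{M/L}.\qquad∎$$

## V. System-Theoretical Analysis

### A. A Game with an Unknown Sign

The lower bounds come from a game in $\mathbb R^4$. Unit vectors $p_0,\dots,p_{T-1}$ are fixed in advance, and $y_0=0$. Round $t$ has three moves:

1. A disturbance $\omega_t\in[-\rho,\rho]$ is revealed.
2. The controller chooses $v_t$ with $p_t^\top v_t=\omega_t$.
3. A number $\sigma_t\in[-1,1]$ is revealed, and $y_{t+1}=y_t+\sigma_tv_t$.

The controller cannot steer towards the origin, since it does not know the sign of $\sigma_t$. It can, however, choose $v_t$ perpendicular to $y_t$, so that the increments add in squares. This is expensive when $y_t$ is nearly parallel to $p_t$. The directions are arranged so that no trajectory is in this position often.

**Lemma 10 (sign game).** Let $J=8^q$ with an integer $q\ge1$, and let $T=J^2$ and $R=10^5J$. There are directions $p_t$ with the following properties.

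(a) For $\rho=1$, some strategy guarantees $|y_t|\le R$ and $|v_t|\le R$ throughout.

(b) Suppose that $v_t$ is affine in $\omega_0,\dots,\omega_t$, with coefficients that depend on $\sigma_0,\dots,\sigma_{t-1}$. Let $Y_s$ be the coefficient of $\omega_s$ in $y_T$. If the $\sigma_t$ are independent and uniform on $\{\pm\frac12\}$, then $\mathbb E|Y_s|\ge\frac12$. In particular, $|y_T|\ge\rho T/8$ for some $\omega$ and some $\sigma\in\{\pm\frac12\}^T$.

***Proof:*** (b) Let $V_{t,s}$ be the coefficient of $\omega_s$ in $v_t$. Then $p_s^\top V_{s,s}=1$ and $Y_s=\sum_{t\ge s}\sigma_tV_{t,s}$. The conditional expectation of $Y_s$ given $\sigma_0,\dots,\sigma_s$ is $\sigma_sV_{s,s}$. Jensen's inequality gives $\mathbb E|Y_s|\ge\frac12$.

Hence $\sum_s|Y_s[i]|\ge T/8$ for some $\sigma$ and some coordinate $i$. Choose $\omega_s=\rho\operatorname{sign}Y_s[i]$ for all $s$, or the negative of this sequence, according to the sign of the constant term.

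(a) *The directions.* Let $d(a,b)$ be the sine of the angle between the lines through $a$ and $b$. It equals the norm of the difference of the two orthogonal projections, so it satisfies the triangle inequality. Also $d(a,b)\le|a-b|/|a|$.

Write $i\in\{0,\dots,J-1\}$ in base 8, with digits $i_0,\dots,i_{q-1}$ and the most significant digit first. Identify the digits with the points of $\{0,1\}^3$. Define
$$\pi_i\triangleq\tfrac35\sum_{l=0}^{q-1}\bigl(\tfrac25\bigr)^li_l\in[0,1]^3,\qquad p_i\triangleq\frac{(1,\pi_i)}{|(1,\pi_i)|}.$$
If $i$ and $j$ first differ at digit $l$, then $|\pi_i-\pi_j|\ge\frac15(\frac25)^l$ and $|i-j|<J8^{-l}$. Lagrange's identity gives $d(p_i,p_j)\ge|\pi_i-\pi_j|/4$. Since $\frac25\ge8^{-0.45}$,
$$d(p_i,p_j)\ge\psi(|i-j|),\qquad\psi(h)\triangleq\tfrac1{20}(h/J)^{0.45}.\tag{6}$$
Repeat these $J$ directions in each of $J$ consecutive windows.

*The strategy.* A window is *passive* if it starts with $|y|\le R/2$. In a passive window, play $v_t=\omega_tp_t$. Then $|y|\le R/2+J\le3R/4$ up to its end.

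In any other window, number the rounds from 0 and put $\alpha_i\triangleq d(y_i,p_i)$. Call round $i$ a *hit* if $\alpha_i<\psi(1)/4$, and play $v_i=\omega_ip_i$ there. Otherwise play $v_i=\omega_ip_i^\perp/\alpha_i^2$, where $p_i^\perp$ is the component of $p_i$ perpendicular to $y_i$. In both cases,
$$p_i^\top v_i=\omega_i,\qquad|v_i|\le1/\max\{\alpha_i,\psi(1)/4\}.$$

*One window.* The following two statements are proved together by induction on $j<J$:
$$\alpha_i+\alpha_{i'}\ge\tfrac12\psi(i'-i)\quad\forall\,i<i'\le j,\tag{7}$$
$$\sum_{i\le j}|v_i|^2\le440^2J.\tag{8}$$
For $j=0$, statement (7) is empty.

Suppose that (7) holds for $j$, and let $i^\star$ minimize $\alpha_i$ over $i\le j$. Then $\alpha_i\ge\psi(|i-i^\star|)/4$ for $i\ne i^\star$. Therefore
$$\sum_{i\le j}|v_i|^2\le3\sum_{h=1}^J\frac{16}{\psi(h)^2}=19200\sum_{h=1}^J(J/h)^{0.9}\le192000\,J,$$
which implies (8).

Suppose that (8) holds for $j$, and let $i<i'\le j+1$ and $h=i'-i$. By the Cauchy–Schwarz inequality, $|y_{i'}-y_i|\le440\sqrt{Jh}$. In particular, all these states have norm at least $R/2-440J\ge R/4$, so the strategy is well defined. Furthermore,
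$$d(y_i,y_{i'})\le\frac{1760\sqrt{Jh}}{R}=0.0176\sqrt{h/J}\le\tfrac12\psi(h).$$
Together with (6) and the triangle inequality, this gives (7) for $j+1$.

*All windows.* By (7), a window contains at most one hit. A hit increases $|y|^2$ by at most $2|y|+|v_i|^2$, and any other round increases it by at most $|v_i|^2$. While $|y|\le R$, a non-passive window thus adds at most $440^2J+2R$ to $|y|^2$.

The first window is passive, and at most $J$ windows follow any passive one. Since
$$(3R/4)^2+J(440^2J+2R)<R^2,$$
the bound $|y|\le R$ is never violated. The bound on $v_t$ follows from (8). ∎

### B. Realization as an LPV System

**Lemma 11 (worst-case system).** Let $1\le L\le N<\infty$ and $0\le\delta\le1$, and suppose that
$$\Lambda\triangleq\min\bigl\{e^{\delta N/12},\sqrt{N/L}\bigr\}\ge32 .$$
There is a system with 13 states, 4 inputs, a scalar disturbance, and forecast error at most $\delta$, such that:

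(a) a policy with preview 1 is admissible for $\mathbb W$;

(b) if an affine policy with preview $L$ is admissible for $\rho\mathbb W$, then $\rho\le3\cdot10^7/\Lambda$.

***Proof:*** Let $J$ be the power of 8 in $(\Lambda/32,\Lambda/4]$, and take $T$, $R$ and $p_t$ from Lemma 10. Define
$$\ell\triangleq\Bigl\lfloor\frac N{8T}\Bigr\rfloor,\qquad k_t\triangleq1+2\ell t,\qquad g\triangleq(1+\delta/2)^{N-k_T-2},\qquad\varepsilon\triangleq\frac1{2\ell Rg}.$$
From $16T\le\Lambda^2\le N/L$ it follows that $\ell\ge N/(16T)\ge N/\Lambda^2\ge L$. Also $k_T+2\le N/2$, so $g\ge e^{\delta N/6}\ge\Lambda^2$. Hence
$$\delta\ell g\ge\delta N\ge12\ln\Lambda\ge1.\tag{9}$$

The state is $x=(\omega,v,y,\eta)\in\mathbb R\times\mathbb R^4\times\mathbb R^4\times\mathbb R^4$. The scalar disturbance $w\in[-1,1]$ enters the first component. The dynamics at step $k$ are
$$\omega^+=w,\qquad v^+=\begin{cases}p_t\omega+(I-p_tp_t^\top)u&\text{if }k=k_t,\ t<T,\\0&\text{if }k=k_T,\\v&\text{otherwise,}\end{cases}$$
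$$y^+=y+\Delta\theta[1]\,v,\qquad\eta^+=(1+\Delta\theta[2])\,\eta+\mathbf 1_{\{k=k_T+1\}}\,y,$$
with $|\Delta\theta[1]|\le\varepsilon$ and $|\Delta\theta[2]|\le\delta/2$. The time-varying nominal matrix entries are further components of $\theta$, forecast without error. The constraints are $|\omega|,|y|,|\eta|\le1$ and $|v|,|u|\le R$.

*Forecast error.* Every element of $\mathbb D$ has the form $(0,0,y,\eta)$ with $|\eta|\le\delta/2$ and, by (9), $|y|\le\varepsilon R\le\delta/2$. With $u=0$, every state $(0,0,y,\eta)$ with $|y|+|\eta|\le1$ is nominally feasible at every step. So $\mathbb D\subseteq\delta\mathcal X_k$.

(a) The scaled states $Rg\,y_{k_t+1}$ follow the game of Lemma 10, with
$$\sigma_t=\frac1{2\ell\varepsilon}\sum_{k=k_t+1}^{k_{t+1}}\Delta\theta_k[1]\in[-1,1].$$
At step $k_t$, a policy with preview 1 knows $\omega$ and $y_{k_t+1}$. It sets $u$ equal to the vector $v_t$ of Lemma 10(a), and sets $u=0$ at all other steps. Then $|v|,|u|\le R$ and $|y|\le1/g$, which implies $|\eta|\le1$.

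(b) Let $\Delta\theta_k[2]=\delta/2$ throughout. In round $t$, let $\Delta\theta_k[1]$ be zero for $k_t<k\le k_t+\ell$, and constant with value $\pm\varepsilon$ for $k_t+\ell<k\le k_{t+1}$. Then $\sigma_t=\pm\frac12$. Since $\ell\ge L$, this sign is unknown at step $k_t$.

Set all disturbances except $w_{k_t-1}$, $t<T$, to zero. The affine policy then defines a strategy as in Lemma 10(b). Thus $|\eta_N|\ge\rho T/(8R)$ for some realization. Admissibility forces $\rho\le8\cdot10^5/J\le3\cdot10^7/\Lambda$. ∎

### C. The Price of Affine Feedback

In this subsection, $c\triangleq10^{-9}$. This constant has not been optimized.

**Theorem 12 (horizon, preview and forecast error).** For $n\ge13$, $1\le L\le N<\infty$ and $0\le\delta\le1$,
$$c\,\min\bigl\{e^{\delta N/12},\sqrt{N/L}\bigr\}\ \le\ \Gamma_n(N,L,\delta)\ \le\ 4n\,C(n,N)\,\min\bigl\{e^{n\delta N},\sqrt{N/L}\bigr\}.$$
The upper bound holds for all $n$ and $\delta$, and $4n\,C(n,N)\le12\,n^{3/2}9^n$.

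***Proof:*** The upper bound combines Theorem 8 with Theorem 9 for $M=N$. The lower bound is Lemma 11 if $\Lambda\ge32$, and follows from $\Gamma_n\ge1$ otherwise. ∎

**Theorem 13 (dimension).** For $n\ge13$ and $1024<N<\infty$,
$$c\sqrt{nN}\ \le\ \Gamma_n(N,1,\infty)\ \le\ \sqrt{nN}.$$

***Proof:*** The upper bound is Theorem 9. For the lower bound, take $r=\lfloor n/13\rfloor$ copies of the system in Lemma 11, with horizon $N-1$, $L=1$ and $\delta=1$. Here $\Lambda=\sqrt{N-1}$. The copies share the parameter and have separate inputs and disturbances. Stack their states into $v,\eta\in\mathbb R^{4r}$.

Add inputs $\tilde u_e\in[-1,1]$, indexed by $e\in\{\pm1\}^{4r}$, and put
$$F\tilde u\triangleq\sqrt{2r}\;2^{-4r}\sum_e\tilde u_e\,e .$$
Append one step whose nominal dynamics are zero except for $v^+=4rR(\eta-F\tilde u)$.

Khintchine's inequality [19] states that $2^{-4r}\sum_e|a^\top e|\ge|a|/\sqrt2$ for all $a$. So $F$ maps the input box onto a set containing the ball of radius $\sqrt r$. The nonlinear policy has $|\eta|\le\sqrt r$, so it can achieve $v^+=0$ and remains admissible.

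Now let an affine policy be admissible for $\rho\mathbb W$. Use the parameter sequences in the proof of Lemma 11(b). For each of the $rT$ disturbances $s$ used in the games, let $\eta^s$ and $\tilde u^s$ be its coefficients in $\eta$ and $\tilde u$ at step $N-1$. By Lemma 10(b), some parameter sequence gives
$$\sum_s\|\eta^s\|_\infty\ge\frac{rT}{4R}.$$
The input constraints give $\rho\sum_s|\tilde u^s_e|\le1$ for every $e$, and hence $\rho\sum_s\|F\tilde u^s\|_\infty\le\sqrt{2r}$. The constraint on $v^+$, summed over its $4r$ coordinates, gives $\rho\sum_s\|\eta^s-F\tilde u^s\|_\infty\le1$. Therefore
$$\rho\,\frac{rT}{4R}\le1+\sqrt{2r}\le3\sqrt r .$$
Since $J>\sqrt{N-1}/32$ and $r\ge n/26$, this yields $1/\rho\ge c\sqrt{nN}$. ∎

**Theorem 14 (deadbeat policies).** Let $N=\infty$ and $1\le L\le M<\infty$.

(a) If a policy with preview 1 and deadbeat horizon $M$ is admissible for $\mathbb W$, then an affine policy with preview $L$ and deadbeat horizon $M+L-1$ is admissible for $\mathbb W/\gamma$, where $\gamma=4n\,C(n,L)\sqrt{M/L}$.

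(b) There is a system with at most 13 states that satisfies the hypothesis of (a), and for which no affine policy with preview $L$ is admissible for $\mathbb W/\gamma$ if $\gamma<c\sqrt{M/L}$. This holds whether or not the affine policy is deadbeat.

***Proof:*** Part (a) is Theorem 9. In part (b), the trivial system suffices if $M-1<1024L$. Otherwise, take the system of Lemma 11 with horizon $M-1$ and $\delta=1$, so that $\Lambda=\sqrt{(M-1)/L}$. Append the step
$$\omega^+=w,\qquad v^+=0,\qquad y^+=\Delta\theta[1]v,\qquad\eta^+=\Delta\theta[2]\eta+u,$$
and repeat the nominal schedule with period $M$.

At the appended step, $v=0$ already holds. The input $u=-\Delta\theta[2]\eta$ therefore resets $v$, $y$ and $\eta$ to zero. The value of $\omega$ at the start of a period is never loaded into $v$. Restarting the nonlinear policy in every period thus gives an admissible policy with deadbeat horizon $M$. Lemma 11(b), applied to the first period, gives the bound. ∎

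A policy is *separable* if $u_k=\bar u_k+\sum_{j<k}\chi_{k,j}(w_j)$, with arbitrary functions $\chi_{k,j}$ that may depend on the known parameter values. Parameterized tube MPC [20] uses policies of this form. Polynomial policies are studied in [21].

**Corollary 15 (other policy classes).** The lower bounds in Theorems 12 and 14 also hold for separable policies. After division by $D$, they hold for policies that are polynomials of degree at most $D\ge1$ in the disturbances.

***Proof:*** For the trivial system, no policy tolerates more than $\mathbb W$. The other systems concerned have a scalar disturbance. Let a separable policy be admissible for $\rho\mathbb W$, and take the linear policy with gains $(\chi_{k,j}(\rho)-\chi_{k,j}(-\rho))/(2\rho)$. At each vertex $w$ of the disturbance box, its response is $\frac12(z(w)-z(-w))$. By convexity, it is admissible for $\rho\mathbb W$.

Now let a polynomial policy be admissible for $\rho\mathbb W$. Bernstein's inequality states that $|P'(0)|\le D\max_{|t|\le1}|P(t)|$ for polynomials $P$ of degree at most $D$. Apply it to linear functionals of $t\mapsto z_k(tw)$. It shows that the linear part of the policy is admissible for $(\rho/D)\mathbb W$. ∎

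**Remark 16.** The lower bounds limit the feasibility of any robust MPC problem that plans over one of these classes, whatever its terminal condition. They make no claim about the receding-horizon closed loop, which is nonlinear in general.

## VI. Numerical Example

The mechanism already appears in a small stable system with a constant nominal parameter. Let $J\ge2$ be an integer, $R=2J^3$ and $\lambda=1-3/(JR)$. Let $Q$ be the planar rotation by $\beta=\pi/J$. On an infinite horizon, consider
$$\omega^+=w,\qquad v^+=(\omega,u),\qquad y^+=\lambda Q(y+\theta v),$$
with $|w|,|\theta|\le1$. There are five states, one input and one parameter. The constraints are $|\omega|\le1$, $\ |u|,|v|\le2J$ and $|y|\le R+2$. All policies have preview 1.

### A. Results for a Nonlinear Policy

The controller knows $y^+$. If $|y^+|\ge R$ and the line through $y^+$ makes an angle of at least $\beta/4$ with the first axis, it chooses $u$ such that $v^+\perp y^+$. Then $|v^+|\le1/\sin(\beta/4)\le2J$. Otherwise it chooses $u=0$.

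Consider $h$ consecutive steps with $|y|\ge R$. Adding $\theta v$ turns $y$ by at most $\arcsin(J^{-2})\le\beta/2$. The angle of $y$ therefore advances by between $\beta/2$ and $3\beta/2$ per step. Visits to the two excluded sectors are more than $(2J-1)/3\ge J/2$ steps apart.

Each such visit adds at most 1 to $|y|$. Every other step adds at most $|v|^2/(2R)\le1/J$. The factor $\lambda$ removes at least $3/J$ per step. The net increase is at most
$$(1+2h/J)+h/J-3h/J=1 .$$
The region $|y|\ge R$ is entered with $|y|\le R+1$. The policy is thus admissible for $\mathbb W$.

### B. Results for Affine Policies

Take independent signs $\theta_k=\pm1$. As in Lemma 10(b), the coefficient of $w_s$ in $y_k$ has expected norm at least $\lambda^{k-s-2}$ for $s\le k-3$. Sum over $s$, select one of the two coordinates, and let $k\to\infty$. Admissibility for $\rho\mathbb W$ then requires
$$\frac\rho2\cdot\frac\lambda{1-\lambda}\le R+2,\qquad\text{and hence}\qquad\rho\le\frac8J .$$
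For $J=100$, no affine policy tolerates more than 8% of the disturbance handled by the nonlinear policy. The loss grows without bound as $J\to\infty$, at the expense of increasingly slow dynamics.

## VII. Conclusion

For symmetric convex sets and a fixed state dimension of at least 13, this paper has determined the worst-case order of the conservatism of affine disturbance feedback, up to the constant in one exponent. While $\delta N$ is bounded, lumping the forecast error loses only a factor independent of the horizon. Once $\delta N$ exceeds $6\ln(N/L)$, with $\delta\le1$, the loss can reach the order $\sqrt{N/L}$, however the gains are scheduled. It never exceeds that order.

The results have limits. The constants are far apart, so the theorems describe growth rates rather than design values. Theorem 9 is an existence result, because it uses the nonlinear policy. For $L>1$, its affine policy has more preview than the benchmark. If both have preview $L>1$, the lower bounds and Theorem 8 still apply, but the exact order is not determined here. Asymmetric sets, and the sharp growth rate below 13 states, also remain open.
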